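# Newton-like-iterative methods with nested splittings of any depth: the optimal Euclidean convergence factor and a trade-off between levels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton-like-iterative methods solve each Newton-like equation by a splitting, whose own linear systems may be split again. We consider $d$ such levels, with fixed matrices and known contraction bounds $\eta_1,\dots,\eta_d\in(0,1)$ in the Euclidean norm. Among all methods that use function values, matrix–vector products and innermost solves, the best dimension-independent convergence factor per solve is $\tanh(\sum_i\operatorname{artanh}\eta_i)$. An explicit transpose-free recurrence attains it at every depth, locally for nonlinear equations. We also prove an inequality linking the numbers of calls made at the different levels. For equal $\eta_i$, it forces every deterministic method to exceed the separate optimum of some level by a factor of order at least $\sqrt d$.

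**Key words:** nonlinear equations; Newton-like-iterative methods; nested splittings; optimal convergence factor; lower bounds; affine invariant

## 1 Introduction

A Newton-like method for the system

$$f(x)=0,\qquad f:D\subseteq R^N\to R^N, \tag{1}$$

corrects $x_k$ by the solution of $As=-f(x_k)$, where $A$ approximates the Jacobian. A Newton-like-iterative method writes $A=B-C$ and replaces this solution by the result of $M$ sweeps

$$Bs^{j+1}=Cs^j-f(x_k),\qquad j=0,\dots,M-1. \tag{2}$$

Ypma [2] and Wu [1] proved local convergence theorems for these methods; related results on inexact Newton-like methods are in Refs.[3-5]. Wu's estimates are independent of $N$. We ask how far such estimates can be improved by any method built from the same operations.

Systems with $B$ may themselves be solved by splitting. We therefore consider fixed nonsingular matrices $B_0,B_1,\dots,B_{d-1}=A$, where only systems with $B_0$ are solved directly. For a solution $x^*$ and known $\eta_i\in(0,1)$, assume

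$$\|I-B_{i-1}^{-1}B_i\|\le\eta_i,\qquad 1\le i\le d-1, \tag{3}$$

$$\|x-x^*-A^{-1}f(x)\|\le\eta_d\|x-x^*\|,\qquad x\in S(x^*,r)\subseteq D. \tag{4}$$

These conditions are affine invariant. The setting of Ref.[1], with frozen matrices and a contractive splitting, has $d=2$. Put $a\oplus b=(a+b)/(1+ab)$ and

$$\kappa_i=\frac{1+\eta_i}{1-\eta_i},\quad K_j=\kappa_j\cdots\kappa_d,\quad K_{d+1}=1,\quad K=K_1,\quad \rho=\eta_1\oplus\cdots\oplus\eta_d=\frac{K-1}{K+1}.$$

Inner–outer iterations have been analysed in Refs.[6-8]. Lanzkron, Rose and Szyld [9] proved convergence of nested iterations under nonnegativity assumptions. Cohen et al. [10] used recursion along a chain of nonsymmetric approximations, with a loss at each level of the recursion. For linear problems, conjugate gradients on the normal equations gives the factor $\rho$ per iteration [11], but needs transposes and two solves per iteration. Lower bounds for a single matrix are given in Refs.[12-15]. We know of no matching bounds for a chain of arbitrary length.

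In this paper, we show that depth causes no loss if only solves are counted: the optimal dimension-independent factor per solve is $\rho$ for every $d$. If all levels are counted, a loss is unavoidable. Suppose a deterministic method reduces the error by a factor $\varepsilon$ on all problems in all dimensions, with at most $n_j$ calls at levels $j$ and above, $f$ being level $d$. We prove that

$$\sum_{j=1}^d\frac{K_j^2-K_{j+1}^2}{n_j^2}\le\frac{6}{\ln^2(1/\varepsilon)}. \tag{5}$$

Section 2 recalls the theorem of Ref.[1] and gives the new method. Section 3 defines general methods and constructs a hard problem for every order in which the levels may be visited. The optimality theorems follow in Section 4.

Throughout, $\|\cdot\|$ is the Euclidean norm or its subordinate matrix norm, $I$ is the identity, and $S(x,r)$ is the open ball of radius $r$ about $x$.

## 2 Newton-like-iterative methods with nested splittings

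We begin with Theorem 4.2 of Ref.[1] for sweeps started at zero. It holds in any norm.

**Theorem 2.1** [1] Let $f$ be continuously differentiable in $S(x^*,r)$, with $x^*$ its only zero there. Let $f'(x^*)$ and $A(x)$ be invertible, and suppose that in this ball

$$\|f'(x^*)^{-1}f'(x)-I\|\le\lambda\|x-x^*\|,\quad \|A(x)^{-1}f'(x^*)\|\le\omega_1,\quad \|A(x)^{-1}f'(x^*)-I\|\le\omega_2. \tag{6}$$

Suppose $\|(B^{-1}C)^M\|\le\nu<1$ at every step, and put $q(t)=\omega_2+\nu\omega_1+(1+\nu)\lambda\omega_1t/2$. If $\lambda r<1$ and $q(r)\le1$, the method converges from each $x_0\in S(x^*,r)$ with factor $q(\|x_0-x^*\|)$ per outer step.

Apply this level by level to a linear problem, with $\omega_1=1+\omega_2$ and $M_i$ sweeps at level $i$. It gives

$$q_1=\eta_1,\qquad q_{i+1}=\eta_{i+1}+(1+\eta_{i+1})q_i^{M_i},$$

at a cost of $M_1\cdots M_{d-1}$ solves per outer step. Let all $\eta_i=1/2$, so that $K=3^d$. Since $q-\frac12<\frac32q^5$ for $q>0$, we have $q_i^{M_i}<q_{i+1}^5$. Certifying a reduction $\varepsilon$ in this way therefore takes at least $5^{d-1}\log_2(1/\varepsilon)$ solves, whatever the $M_i$.

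Nor can the intermediate matrices be discarded. For $\eta_i=1/2$ and $d\ge7$, the matrix $B_0^{-1}f'(x^*)$ can be any rotation, since a rotation has a $d$th root within $\pi/d$ of $I$. This includes the cyclic shift of odd order $N$, on which GMRES can stagnate for $N-1$ steps [11].

Our method advances all levels together. Define

$$\rho_0=0,\quad \rho_i=\rho_{i-1}\oplus\eta_i\ \ (1\le i\le d),\quad \rho_{d+1}=1/\rho,\qquad a_i=\rho\rho_i,\qquad \pi_i=\prod_{j=1}^i(1+\eta_j).$$

For $1\le i\le d$ let

$$h_i(z)=\frac{(1+\rho_i)(a_{i+1}-a_{i-1})}{\pi_i}\,\frac{z(1-a_1z)}{(1-a_{i-1}z)(1-a_iz)(1-a_{i+1}z)}=\sum_{j\ge1}h_{i,j}z^j.$$

Given $x_0$, compute for $k=0,1,\dots$

$$y_k^i=\sum_{j=1}^kh_{i,j}s_{k-j},\qquad x_k=x_0+y_k^d,\qquad B_0s_k=-f(x_k)-\sum_{i=1}^{d-1}B_iy_k^i. \tag{7}$$

A step uses one solve, one value of $f$ and one product with each of $B_1,\dots,B_{d-1}$. Each $y^i$ obeys a recurrence of order at most three, so $O(d)$ vectors are stored.

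**Theorem 2.2** Suppose Eqs.(3) and (4) hold, and put

$$\Gamma=\frac{\rho}{\eta_d}\sqrt{\frac{1-\eta_d^2}{1-\rho^2}},\qquad\text{so that}\qquad 1\le\Gamma\le\frac{\sqrt K}{2\eta_d}.$$

For every $x_0\in S(x^*,r/\Gamma)$, the method (7) is well defined and

$$\|x_n-x^*\|\le\Gamma\rho^n\|x_0-x^*\|,\qquad n=0,1,\dots.$$

Since $\rho\le e^{-2/K}$, the example above now needs at most $\lceil\frac12 3^d\ln(\Gamma/\varepsilon)\rceil$ solves. The proof uses the small-gain approach to iterative methods; see Refs.[16,17]. Its main point is inequality (11), which holds for chains of any length.

**Proof** Put $h_0=1$ and $g_i=(1-z)h_i$. These $g_i$ have no poles in the disc $\Omega=\{|z|\le1/\rho\}$.

*Step 1: an averaging identity.* Let $\sigma_i=(1-\rho_i)/(1+\rho_i)$ and $\sigma_{-1}=-1$. Then

$$1=\sigma_0>\dots>\sigma_d>0,\qquad \sigma_{d+1}=-\sigma_d,\qquad (1+\eta_i)\sigma_i=(1-\eta_i)\sigma_{i-1}\quad(1\le i\le d).$$

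Given $v_0,\dots,v_d\in\mathbb C^N$, define vectors $P_i,Q_i$ for $1\le i\le d$ by

$$v_j=\pi_j(P_i+\sigma_jQ_i),\qquad j=i-1,\,i.$$

Then $v_i-v_{i-1}=\eta_i\pi_{i-1}(P_i-\sigma_{i-1}Q_i)$, and hence

$$\|v_i-v_{i-1}\|\le\eta_i\|v_{i-1}\|\iff\operatorname{Re}\langle P_i,Q_i\rangle\ge0. \tag{8}$$

The same equivalence holds with strict inequalities. Put

$$\zeta=\frac{1-\rho z}{1+\rho z},\qquad \Phi=\frac{(1-\zeta^2)(\sigma_d^2-\zeta^2)}{1-\sigma_d^2},\qquad \mu_i=\Phi\left(\frac1{\sigma_i^2-\zeta^2}-\frac1{\sigma_{i-1}^2-\zeta^2}\right).$$

The numbers $\mu_1,\dots,\mu_d$ sum to 1. With $P=\sum\mu_iP_i$ and $Q=\sum\mu_iQ_i$, we claim that

$$\sum_{i=0}^dg_i(z)v_i=\frac{1-a_1z}{1-\rho^2z}\big((1+\rho z)P+(1-\rho z)Q\big). \tag{9}$$

Indeed, linear interpolation gives

$$\mu_i(P_i+\zeta Q_i)=\frac{\Phi\,(\sigma_{i-1}+\sigma_i)}{(\zeta+\sigma_{i-1})(\zeta+\sigma_i)}\left(\frac{v_i/\pi_i}{\sigma_i-\zeta}-\frac{v_{i-1}/\pi_{i-1}}{\sigma_{i-1}-\zeta}\right).$$

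For $0\le i\le d$, the coefficient of $v_i/\pi_i$ in $P+\zeta Q$ is therefore

$$\frac{\Phi}{\sigma_i^2-\zeta^2}\left(\frac{\sigma_{i-1}+\sigma_i}{\zeta+\sigma_{i-1}}-\frac{\sigma_i+\sigma_{i+1}}{\zeta+\sigma_{i+1}}\right)=\frac{\Phi\,(\sigma_{i+1}-\sigma_{i-1})}{(\zeta+\sigma_{i-1})(\zeta+\sigma_i)(\zeta+\sigma_{i+1})}. \tag{10}$$

Substitute

$$\Phi=-\frac{4\rho z(1-z)(1-\rho^2z)}{(1+\rho z)^4},\qquad \zeta-1=\frac{-2\rho z}{1+\rho z},\qquad \zeta+\sigma_j=\frac{2(1-a_jz)}{(1+\rho_j)(1+\rho z)}\quad(j\ge0).$$

Then Eq.(10) becomes $\pi_ig_i(z)(1-\rho^2z)/((1+\rho z)(1-a_1z))$, which proves Eq.(9).

*Step 2: averaging preserves positivity.* Let $|z|=1/\rho$. For $z\ne-1/\rho$, the number $\zeta$ is purely imaginary and all $\mu_i>0$. At $z=-1/\rho$ the $\mu_i$ have positive limits, which we take as their values. We show that

$$\operatorname{Re}\langle P,Q\rangle\ge\sum_{i=1}^d\mu_i\operatorname{Re}\langle P_i,Q_i\rangle. \tag{11}$$

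By continuity we may assume $z\neq-1/\rho$. For $1\le j<d$ put $F_j=\mu_1+\dots+\mu_j$ and $\Delta_j=Q_{j+1}-Q_j$. The two expressions for $v_j$ give $P_{j+1}-P_j=-\sigma_j\Delta_j$. As in Hoeffding's covariance identity,

$$\begin{aligned}\operatorname{Re}\langle P,Q\rangle-\sum_i\mu_i\operatorname{Re}\langle P_i,Q_i\rangle&=-\sum_{i<l}\mu_i\mu_l\operatorname{Re}\langle P_l-P_i,Q_l-Q_i\rangle\\&=\frac12\sum_{j,k=1}^{d-1}(\sigma_j+\sigma_k)F_{\min(j,k)}(1-F_{\max(j,k)})\operatorname{Re}\langle\Delta_j,\Delta_k\rangle.\end{aligned}$$

A matrix with entries $\alpha_{\min(j,k)}\beta_{\max(j,k)}$ is positive semidefinite if $t_j=\alpha_j/\beta_j$ is positive and increasing, because its entries equal $\beta_j\beta_k\min(t_j,t_k)$. The coefficient matrix above is a sum of two matrices of this form, with

$$t_j=\sigma_j^{\pm1}\frac{F_j}{1-F_j}=\frac{\sigma_d^2-\zeta^2}{1-\zeta^2}\cdot\sigma_j^{\pm1}\,\frac{1-\sigma_j^2}{\sigma_j^2-\sigma_d^2}.$$

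For the plus sign, the factor depending on $j$ is $(1-\sigma_j^2)/(\sigma_j-\sigma_d^2/\sigma_j)$, which increases with $j$. Dividing it by $\sigma_j^2$ gives the factor for the minus sign, which also increases. This proves Eq.(11).

Now suppose the inequalities (8) hold, strictly for $i=d$. Then $\operatorname{Re}\langle P,Q\rangle>0$, so $Q\ne0$ and $P$ is not an imaginary multiple of $Q$. By Eq.(9),

$$\sum_{i=0}^dg_i(z)v_i\ne0\qquad\text{for }|z|=1/\rho. \tag{12}$$

*Step 3: a bound on the transfer function.* Consider the convex set of tuples of complex matrices $H_1,\dots,H_d$ with $\|H_i\|\le\eta_i$ and $\|H_d\|<\eta_d$. For each tuple put $\widetilde B_i=B_0(I-H_1)\cdots(I-H_i)$. Applying Eq.(12) to $v_i=\widetilde B_i^Tv$, $v\ne0$, shows that $\det\sum g_i(z)\widetilde B_i$ has no zero on $\partial\Omega$. By the argument principle, its number of zeros in $\Omega$ is the same for all tuples.

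One admissible tuple has $\widetilde B_i=\frac12\pi_i(1+\sigma_i)B_0$, corresponding to the scalars $P_i=Q_i=\frac12$. For it, Eq.(9) gives $\sum g_i\widetilde B_i=(1-a_1z)B_0/(1-\rho^2z)$, which is nonsingular in $\Omega$. Thus the number of zeros is always 0.

Put $G=\sum_{i<d}g_iB_i+g_dA$. We have shown that $G-g_dAH$ is nonsingular in $\Omega$ whenever $\|H\|<\eta_d$. Hence

$$\Psi(z)=g_d(z)G(z)^{-1}A=\sum_{j\ge1}\Psi_jz^j$$

is analytic on $\Omega$, and $I-\Psi(z)H$ is nonsingular for all such $H$. It follows that

$$\|\Psi(z)\|\le1/\eta_d,\qquad z\in\Omega, \tag{13}$$

since otherwise $H=\Psi(z)^*/\|\Psi(z)\|^2$ would give a contradiction. Also $\Psi(1)=I$, because $g_i(1)=0$ for $i<d$.

*Step 4: the nonlinear estimate.* Suppose $x_0,\dots,x_{n-1}\in S(x^*,r)$. Write $e_k=x_k-x^*$ and $f(x_k)=A(e_k-w_k)$, so that $\|w_k\|\le\eta_d\|e_k\|$ for $0\le k<n$. For $k\ge n$, set $w_k=0$ and continue Eq.(7) with $Ae_k$ in place of $f(x_k)$. This leaves $x_0,\dots,x_n$ unchanged. The generating functions satisfy

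$$\frac{G(z)s(z)}{1-z}=A\Big(w(z)-\frac{e_0}{1-z}\Big),\qquad e(z)-\frac{e_0}{1-z}=h_d(z)s(z)=\Psi(z)\Big(w(z)-\frac{e_0}{1-z}\Big).$$

Set $e_k=w_k=e_0$ for $k<0$. Since $\sum\Psi_j=I$, we obtain $e_k=\sum_{j\ge1}\Psi_jw_{k-j}$ for every integer $k$. The sequence $\rho^{-k}w_k$ is square summable, so Parseval's identity and Eq.(13) give

$$\sum_{k\le n}\rho^{-2k}\|e_k\|^2\le\eta_d^{-2}\sum_{k<n}\rho^{-2k}\|w_k\|^2.$$

For $0\le k<n$, each term on the right is at most the corresponding term on the left. Therefore

$$\rho^{-2n}\|e_n\|^2\le(\eta_d^{-2}-1)\frac{\rho^2}{1-\rho^2}\|e_0\|^2=\Gamma^2\|e_0\|^2.$$

In particular $x_n\in S(x^*,r)$, and the theorem follows by induction. ∎

## 3 General methods and their schedules

For lower bounds it suffices to consider *affine problems*. These have $f(x)=B_dx-b$ with $b\ne0$ and $x_0=0$, and they satisfy Eq.(3) for $i=d$ as well.

A *method* knows $N$ and the $\eta_i$, and learns about the problem only through the following calls:

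- a *solve* $v\mapsto B_0^{-1}v$;
- a *call of level $i$*, namely $v\mapsto B_iv$ for $0\le i\le d$, or $v\mapsto f(v)$ for $i=d$.

The calls and the output $\tilde x$ may depend arbitrarily on earlier answers. The total number of calls is at most some $m$ independent of $N$. Without such a bound the matrices could be read column by column.

We divide a run into an initial phase without calls of level $d$, then $n\le m$ rounds, and a final phase without solves. Any of these may be empty, and the method announces when each begins. At the start of round $t$ it chooses $\ell_t\in\{1,\dots,d\}$, with $\ell_1=d$. It then makes any number of calls of level at most $\ell_t$, followed by any number of solves and calls of level 0. We call $\ell=(\ell_1,\dots,\ell_n)$ the *schedule*.

Cut $\{1,\dots,n\}$ just before every $t$ with $\ell_t\ge i$, and call the pieces *$i$-blocks*. A 1-block is a single round and has *value* $\eta_1$. For $i\ge2$, an $i$-block has value $\eta_i\oplus\nu$, where $\nu$ is the product of the values of its $(i-1)$-blocks. Let $\operatorname{val}(\ell)$ be the product of the values of the $d$-blocks. For example, $\operatorname{val}(d,\dots,d)=\rho^n$.

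Let $\mathbf e_j$ be the coordinate vectors and $E_t=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_t)$. The next construction uses at each level a product of plane rotations, as in Gragg's description of unitary Hessenberg matrices [18].

**Lemma 3.1** For every schedule and every $L\ge n+d+1$ there are real $L\times L$ matrices $\hat B_0=I,\hat B_1,\dots,\hat B_d$ with $\|I-\hat B_{i-1}^{-1}\hat B_i\|=\eta_i$ such that, for $i\ge1$ and $\xi_i=\hat B_i^{-1}\mathbf e_1$:

(a) If $t$ ends an $i$-block, then $\operatorname{dist}(\xi_i,E_t)/\|\xi_i\|$ is the product of the values of the $i$-blocks up to $t$. Moreover, $\xi_i\in E_{n+i+1}$, and $\|\xi_i\|$ does not depend on the schedule.

(b) If $\ell_t\ge i$, then $\hat B_iE_{t-1}\subseteq E_t$. In this case the restriction of $\hat B_i$ to $E_{t-1}$ and the projection of $\xi_i$ onto $E_{t-1}$ depend only on $\ell_1,\dots,\ell_{t-1}$.

**Proof** We use induction on $i$, starting from $\xi_0=\mathbf e_1$, and write $\eta=\eta_i$. Let the $i$-blocks end at $t_1<\dots<t_p=n$, and put $t_0=0$.

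For $i=1$, put $\phi_k=\mathbf e_{k+1}$ and $\nu_k=0$. For $i\ge2$, let $\phi_k$ be the normalized component of $\xi_{i-1}$ orthogonal to $E_{t_k}$, and let $\nu_k$ be the product of the values of the $(i-1)$-blocks in the $k$th $i$-block. Put $\beta_k=(1-\nu_k^2)^{1/2}$. In both cases, using (a) when $i\ge2$,

$$\phi_{k-1}=\beta_ku_k+\nu_k\phi_k,\qquad 1\le k\le p,$$

with a unit vector $u_k\in E_{t_k}\cap E_{t_{k-1}}^\perp$.

Let $\psi_k=\beta_k\phi_k-\nu_ku_k$. The pair $(\phi_{k-1},\psi_k)$ is a rotation of $(u_k,\phi_k)$. Hence $\phi_0,\psi_1,\dots,\psi_p$ and $u_1,\dots,u_p,\phi_p$ are orthonormal bases of the same subspace of $E_{n+i}$. Define

$$\psi_{p+1}=\mathbf e_{n+i+1},\qquad u_{p+1}=\sqrt{1-\eta^2}\,\phi_p+\eta\psi_{p+1},$$

$$H_i=\eta\sum_{k=1}^{p+1}\psi_ku_k^T,\qquad \hat B_i=\hat B_{i-1}(I-H_i).$$

Both families in the sum are orthonormal, so $\|H_i\|=\eta$.

To prove (a), put $\theta_0=1$, $\theta_k=(\eta\oplus\nu_k)\theta_{k-1}$ and

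$$\xi=\sum_{k=1}^p\frac{\beta_k\theta_{k-1}}{1+\eta\nu_k}u_k+\frac{\theta_p}{\sqrt{1-\eta^2}}u_{p+1}.$$

We have $\langle\xi,\phi_p\rangle=\theta_p$. Since $\beta_k^2+\nu_k(\eta+\nu_k)=1+\eta\nu_k$, downward induction gives $\langle\xi,\phi_k\rangle=\theta_k$ for all $k$. It follows that $\langle\xi,\psi_k\rangle=\eta\langle\xi,u_k\rangle$ for $1\le k\le p+1$. Expanding $\xi$ in $\phi_0,\psi_1,\dots,\psi_{p+1}$ now gives $(I-H_i)\xi=\phi_0$, so $\xi_i=\|\xi_{i-1}\|\xi$. Finally,

$$\left(\frac{\beta_k\theta_{k-1}}{1+\eta\nu_k}\right)^2=\frac{\theta_{k-1}^2-\theta_k^2}{1-\eta^2}.$$

Thus $\operatorname{dist}(\xi,E_{t_k})=\theta_k/\sqrt{1-\eta^2}$ for $0\le k\le p$, which proves (a).

For $i=1$, (b) follows from $\hat B_1\mathbf e_k=\mathbf e_k-\eta\mathbf e_{k+1}$ and $\langle\xi_1,\mathbf e_k\rangle=\eta^{k-1}$, $k\le n$. Let $i\ge2$ and $\ell_t\ge i$, so that $t-1=t_k$ for some $k$. For $j\le k$ we can write $\psi_j=\alpha_j\xi_{i-1}+\psi_j'$ with $\psi_j'\in E_{t-1}$. The quantities $\nu_j,u_j,\alpha_j,\psi_j'$ are determined by $\ell_1,\dots,\ell_{t-1}$, by $\|\xi_{i-1}\|$ and by the projection of $\xi_{i-1}$ onto $E_{t-1}$. For $v\in E_{t-1}$,

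$$\hat B_iv=\hat B_{i-1}v-\eta\sum_{j\le k}\langle v,u_j\rangle\big(\alpha_j\mathbf e_1+\hat B_{i-1}\psi_j'\big).$$

This formula, the formula for $\xi$ and the induction hypothesis prove (b). ∎

We now hide this example by orthogonal transformations. The deterministic argument is a resisting oracle in the sense of Ref.[12]. The randomized one follows the use of rotational invariance in Refs.[13,14].

**Theorem 3.2** (i) For every deterministic method there is an affine problem, of dimension $2m+d+2$, on which

$$\|\tilde x-x^*\|\ge\operatorname{val}(\ell)\|x^*\|,$$

where $\ell$ is the schedule the method chooses on that problem.

(ii) For every randomized method whose schedule is fixed in advance, and every $\delta\in(0,1)$, there is an affine problem on which $\|\tilde x-x^*\|\ge(1-\delta)\operatorname{val}(\ell)\|x^*\|$ with probability at least $1-\delta$.

**Proof** (i) Let $L=m+d+1$ and $N=L+m+1$. Extend the matrices of Lemma 3.1 by the identity on $Z=E_L^\perp$. The problem will be

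$$B_i=W^T\hat B_iV,\qquad b=W^T\mathbf e_1,\qquad x^*=V^T\xi_d, \tag{14}$$

with orthogonal $V,W$. A solve applies $W$ and then $V^T$. A call of level $i$ applies $V$, then $\hat B_i$ (subtracting $\mathbf e_1$ in the case of $f$), and then $W^T$.

We build $V$ and $W$ during the run as isometries between growing subspaces. When $V$ or $W$ is needed outside its current domain, we send the new orthogonal direction to an unused coordinate vector of $Z$. When $V^T$ or $W^T$ is needed on a vector outside the current range, we adjoin that vector to the range and extend the isometry arbitrarily. At the end we apply $V$ to $\tilde x$ by the first rule. At most $m+1$ coordinate vectors of $Z$ are used.

During the initial phase both ranges lie in $Z$. Suppose that they lie in $E_{t-1}+Z$ when round $t$ begins. By Lemma 3.1(b), the calls in the first part of this round can be answered without knowing the later schedule. They leave the range of $V$ in $E_{t-1}+Z$ and that of $W$ in $E_t+Z$. Since $\hat B_0=I$, the rest of the round leaves both ranges in $E_t+Z$.

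In the final phase the whole schedule is known, so every call can be answered. As there are no solves, the range of $V$ stays in $E_n+Z$. Complete $V$ and $W$ to orthogonal matrices. All answers then agree with Eq.(14), and $V\tilde x\in E_n+Z$. Since $\xi_d\perp Z$, Lemma 3.1(a) gives the assertion.

(ii) Identify $R^N$ with the $L\times T$ matrices under the Frobenius norm, and let $\hat B_i$ act by left multiplication. Fix a unit vector $\tau\in R^T$, and replace $\mathbf e_1,\xi_d,E_t$ by $\mathbf e_1\tau^T,\xi_d\tau^T,E_t\tau^T$. In Eq.(14), take $V,W$ independent and Haar distributed.

Reveal $V$ and $W$ only as they are needed. Conditionally on the past, each is a uniformly distributed isometry between the orthogonal complements of its revealed domain and range. The image of a new direction can therefore be generated by projecting a fresh standard Gaussian matrix off the current range and normalizing.

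Draw the $m+1$ Gaussian matrices for this purpose in advance. Let $Y\subseteq R^T$ be the span of their rows, and let $Z$ now consist of all matrices whose rows lie in $Y$. This space is invariant under left multiplication, so the induction in (i) gives $V\tilde x\in E_n\tau^T+Z$. Multiplying on the right by the orthogonal projector $\Pi$ onto $Y^\perp$ yields

$$\|\tilde x-x^*\|\ge\operatorname{val}(\ell)\|x^*\|\,\|\Pi\tau\|.$$

By rotational invariance, the mean of $1-\|\Pi\tau\|^2$ is at most $(m+1)L/T$. For large $T$, Markov's inequality gives the required probability on average over $V,W$, and hence for some fixed pair. ∎

## 4 Optimality theorems and corollaries

Let $\operatorname{err}(n)$ be the infimum, over deterministic methods with at most $n$ solves, of the worst value of $\|\tilde x-x^*\|/\|x^*\|$ over affine problems of all dimensions.

**Theorem 4.1** For every depth $d$, all $\eta_1,\dots,\eta_d\in(0,1)$ and all $n$,

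$$\rho^n\le\operatorname{err}(n)\le\Gamma\rho^n.$$

The lower bound extends to randomized methods in the sense of Theorem 3.2(ii). It also holds if products with the $B_i^T$ are allowed and counted as solves.

**Proof** The upper bound is Theorem 2.2. For the lower bound, let each solve end a round, take $\ell_t=d$ throughout, and add empty rounds until there are $n$. Then Theorem 3.2 applies with $\operatorname{val}(\ell)=\rho^n$.

For this schedule, the proof of Lemma 3.1 gives $\psi_k\perp E_{k-1}$ for all $k$, and $u_k\in E_k$ for $k\le n$. Thus $H_i^T$ and $\hat B_i^T$ preserve $E_t$ for $t\le n$. They also preserve $Z$. A transposed product therefore obeys the same range inclusions as a solve in the proof of Theorem 3.2. ∎

The method (7) calls every level at every step, whereas one would like to call the outer levels less often. The next theorem limits how far this is possible.

**Theorem 4.2** Let $0<\varepsilon<1$. Suppose a deterministic method guarantees $\|\tilde x-x^*\|\le\varepsilon\|x^*\|$ on all affine problems, and makes at most $n_j$ calls of level at least $j$, for $1\le j\le d$. Then Eq.(5) holds, even if the levels are chosen adaptively.

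**Proof** From the first call of level $d$ onward, let each call of positive level open a round, with $\ell_t$ equal to its level. Theorem 3.2(i) gives a schedule with $\operatorname{val}(\ell)\le\varepsilon$, which is therefore nonempty. Let $p_j\le n_j$ be its number of $j$-blocks, and let $e^{-\Lambda_j}$ be the product of their values. Then $\Lambda_d\ge\ln(1/\varepsilon)$.

The function $\gamma(x)=-\ln(\eta_j\oplus e^{-x})$ satisfies $\tanh(\gamma(x)/2)=\kappa_j^{-1}\tanh(x/2)$. It is concave for $x>0$, because

$$\gamma'(x)=\frac{\kappa_j(1-\tanh^2(x/2))}{\kappa_j^2-\tanh^2(x/2)}$$

decreases. For $j\ge2$, Jensen's inequality gives $\Lambda_j\le p_j\gamma(\Lambda_{j-1}/p_j)$, that is,

$$\coth u\ge\kappa_j\coth v,\qquad u=\frac{\Lambda_j}{2p_j},\quad v=\frac{\Lambda_{j-1}}{2p_j}. \tag{15}$$

This also holds for $j=1$ with $\Lambda_0=\infty$. In every case $u<v$.

The function $\chi(x)=\coth^2x-x^{-2}$ increases from $2/3$ to $1$ on $(0,\infty)$. Indeed, $\chi'>0$ is Lazarević's inequality $\sinh^3x>x^3\cosh x$, which follows by comparing Taylor coefficients using $4\sinh^3x=\sinh3x-3\sinh x$. Squaring Eq.(15), we get

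$$\frac1{u^2}\ge\frac{\kappa_j^2}{v^2}+\kappa_j^2\chi(v)-\chi(u)\ge\frac{\kappa_j^2}{v^2}+\frac23(\kappa_j^2-1).$$

Multiplication by $K_{j+1}^2/(4p_j^2)$ gives

$$\frac{K_{j+1}^2}{\Lambda_j^2}-\frac{K_j^2}{\Lambda_{j-1}^2}\ge\frac{K_j^2-K_{j+1}^2}{6n_j^2}.$$

The left sides sum to $\Lambda_d^{-2}$, and Eq.(5) follows. ∎

For equal $\eta_i$, a single term of Eq.(5) forces $n_j$ to be of order at least $K_j\ln(1/\varepsilon)$. We call this order the separate optimum of level $j$: as $\varepsilon\to0$, it is the order of the optimal number of steps when $B_{j-1}$ is inverted exactly. Its exponent 1 can be approached at all levels at once, but cannot be attained with a constant independent of the depth.

**Corollary 4.3** Let all $\eta_i=\eta$, $\kappa=(1+\eta)/(1-\eta)$ and $0<\varepsilon\le1/2$.

(i) Every method as in Theorem 4.2 has a level $j$ with

$$n_j\ge\sqrt{d(1-\kappa^{-2})/6}\;K_j\ln(1/\varepsilon).$$

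(ii) For each $\delta>0$ there are a constant $c=c(\eta,\delta)$ and a deterministic method with the following property. Under Eqs.(3) and (4), it reduces the error of any $x_0\in S(x^*,r)$ by the factor $\varepsilon$, using at most $cK^{1+\delta}\ln(1/\varepsilon)$ solves, and with $n_j\le cK_j^{1+\delta}\ln(1/\varepsilon)$ for all $j$.

**Proof** Part (i) follows from Eq.(5), since $K_j^2-K_{j+1}^2=(1-\kappa^{-2})K_j^2$.

For (ii), call $X$ an approximate inverse of $B_l$ if $\|I-XB_l\|\le\eta$. Given such an $X$ and $l<l'\le l+p$, apply the method (7) to $B_{l'}x=v$, with the chain $X^{-1},B_l,\dots,B_{l'}$ and starting point 0. After $t$ steps the result is $X'v$ for a matrix $X'$, and Theorem 2.2 gives

$$\|I-X'B_{l'}\|\le\frac{\kappa^{(p+1)/2}}{2\eta}\exp(-2t\kappa^{-p-1}).$$

Take $t=\lfloor\kappa^{(1+\delta)p}\rfloor$, with $p=p(\eta,\delta)$ so large that $t\ge2$ and this bound is at most $\eta$.

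Cut the chain at the indices $d-1,d-1-p,\dots,0$, the last segment being possibly shorter. Starting from $B_0^{-1}$, recursion produces an approximate inverse $X$ of $A$. One application of $X$ runs $t^k$ steps in the $k$th segment from the top, each with at most $p+1$ products. Levels $j$ and above occur only for $k\le1+(d-1-j)/p$. They therefore receive at most $2(p+1)tK_j^{1+\delta}$ calls, and there are at most $tK^{1+\delta}$ solves.

Finally, use Eq.(2) with $B=X^{-1}$ and $s^0=0$, in the form $s^{j+1}=s^j-X(As^j+f(x_k))$. In the notation of Step 4 of Theorem 2.2,

$$e_{k+1}=w_k+(I-XA)^M(e_k-w_k).$$

Choose $M=M(\eta)$ with $\eta+(1+\eta)\eta^M<1$. The iterates then stay in the ball, and $O(\ln(1/\varepsilon))$ outer steps suffice. ∎

We conclude by returning to the hypotheses of Ref.[1].

**Corollary 4.4** Let $f$ be continuously differentiable with $f(x^*)=0$, and assume Eq.(6) on $S(x^*,r)$ in the Euclidean norm. Freeze $A=A(x_0)$, and let it have a nested splitting satisfying Eq.(3). If $\eta_d=\omega_2+\lambda\omega_1r/2$ lies in $(0,1)$, then Theorem 2.2 applies, however close the inner bounds are to 1. As $r\to0$, its factor tends to

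$$\eta_1\oplus\cdots\oplus\eta_{d-1}\oplus\omega_2.$$

If $\omega_2>0$ and $\omega_1\ge1+\omega_2$, no method of Section 3 admits a dimension-independent estimate with a smaller factor per solve than this limit, on any ball.

**Proof** By Eq.(6), integration along the segment from $x^*$ to $x$ gives

$$\|A^{-1}(f(x)-f'(x^*)(x-x^*))\|\le\tfrac12\lambda\omega_1\|x-x^*\|^2,$$

and Eq.(4) follows. The affine problems of Theorem 4.1 with $\eta_d=\omega_2$ satisfy Eq.(6) for every $\lambda$ and every $\omega_1\ge1+\omega_2$. Scaling $b$ places $x_0$ in any prescribed ball about $x^*$. ∎

**Remark** Unlike Theorem 2.1, our upper bounds require the Euclidean norm and fixed matrices. We have not determined the optimal factor in other norms or for $\omega_1<1+\omega_2$. It also remains open whether Eq.(5) is sufficient up to constants; for equal $\eta_i$, Corollary 4.3 places the unavoidable loss between order $\sqrt d$ and order $K^\delta$.

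## References

[1] WU Min. New convergence theorems for Newton-like-iterative methods[J]. Journal of Zhejiang University of Science and Technology, 2010(22): 241-246.

[2] YPMA T J. Convergence of Newton-like-iterative methods[J]. Numer Math, 1984(45): 241-251.

[3] MORINI B. Convergence behaviour of inexact Newton methods[J]. Math Comp, 1999(68): 1605-1613.

[4] CHEN Jinhai, LI Weiguo. Convergence behaviour of inexact Newton methods under weak Lipschitz condition[J]. J Comput Appl Math, 2006(191): 143-164.

[5] FERREIRA O P, GONÇALVES M L N. Local convergence analysis of inexact Newton-like methods under majorant condition[R]. arXiv:0807.3903, 2008.

[6] NICHOLS N K. On the convergence of two-stage iterative processes for solving linear equations[J]. SIAM J Numer Anal, 1973(10): 460-469.

[7] GOLUB G H, OVERTON M L. The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems[J]. Numer Math, 1988(53): 571-593.

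[8] FROMMER A, SZYLD D B. H-splittings and two-stage iterative methods[J]. Numer Math, 1992(63): 345-356.

[9] LANZKRON P J, ROSE D J, SZYLD D B. Convergence of nested classical iterative methods for linear systems[J]. Numer Math, 1991(58): 685-702.

[10] COHEN M B, KELNER J, PEEBLES J, et al. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs[C]. Proc 49th ACM STOC, 2017: 410-419.

[11] NACHTIGAL N M, REDDY S C, TREFETHEN L N. How fast are nonsymmetric matrix iterations?[J]. SIAM J Matrix Anal Appl, 1992(13): 778-795.

[12] NEMIROVSKY A S, YUDIN D B. Problem Complexity and Method Efficiency in Optimization[M]. New York: Wiley, 1983.

[13] CHEWI S, DE DIOS PONT J, LI J, et al. Query lower bounds for log-concave sampling[J]. J ACM, 2024(71).

[14] DEREZIŃSKI M, EPPERLY E N, MEYER R A. The matrix-vector complexity of Ax = b[R]. arXiv:2602.04842, 2026.

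[15] CHEN C, EPPERLY E N W, MAHONEY M W, et al. A new angle on matrix-vector complexity[R]. arXiv:2611.31955, 2026.

[16] LESSARD L, RECHT B, PACKARD A. Analysis and design of optimization algorithms via integral quadratic constraints[J]. SIAM J Optim, 2016(26): 57-95.

[17] OZASLAN I K, GEORGIOU T T, JOVANOVIĆ M R. Automated algorithm design via Nevanlinna-Pick interpolation[R]. arXiv:2509.21416, 2025.

[18] GRAGG W B. Positive definite Toeplitz matrices, the Arnoldi process for isometric operators, and Gaussian quadrature on the unit circle[J]. J Comput Appl Math, 1993(46): 183-198.
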